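# Online Influence Maximization under Unknown Concave Threshold Distributions with Node-Level Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online influence maximization (OIM) when the learner knows neither the edge weights nor the way nodes respond to them. Each node compares the total weight of its active in-neighbors with a random threshold, whose distribution function is unknown, specific to the node, and concave. The independent cascade (IC) and linear threshold (LT) models are special cases. The learner sees only which nodes become active and when. Existing $\widetilde O(\sqrt T)$-regret algorithms for this feedback must be told the diffusion model. We determine the optimal regret exponent without that knowledge. We give an algorithm with regret $\widetilde O(\mathrm{poly}(n)\,T^{3/5})$ against the best seed set, on every directed graph with $n$ nodes, with no smoothness, slope or identifiability assumption. We also show that regret $\Omega(T^{3/5})$ is unavoidable on graphs with $O(\log T)$ nodes, even if all weights are known and all nodes but one follow the IC model. The results are statistical, and the algorithm is not computationally efficient.

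## 1 Introduction

A product or an idea spreads through a social network from a few initial adopters, called *seeds*. *Influence maximization* asks for the $K$ seeds with the largest expected reach under a given diffusion model, usually the *independent cascade* (IC) or the *linear threshold* (LT) model (Kempe, Kleinberg, and Tardos 2003). In *online influence maximization* (OIM), the parameters are unknown, and a learner must find good seeds from the cascades that it starts over $T$ rounds.

Early work assumed *edge-level feedback*, which reveals the outcome of every attempt at influence. *Node-level feedback* reveals only activation times and is much easier to collect. With this feedback, Li et al. (2020) obtained $\widetilde O(\sqrt T)$ regret for the LT model. Zhang et al. (2022) did so for the IC model, provided that each node resists all its neighbors together with probability at least $\gamma$. They asked whether $\gamma$ can be removed, and whether node-level OIM belongs to a more general framework.

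Both results take the diffusion model as given. Yet the reparametrization used by Zhang et al. shows how little separates the two models. In each, a node is activated with probability $F(z)$, where $z$ is the total weight of its active in-neighbors. The *link* $F$ is $\min\{z,1\}$ for LT and $1-e^{-z}$ for IC. A learner that does not know the weights has little reason to know the link, and different people may have different links. The property that the two models share is diminishing returns, that is, concavity of $F$. This leads to our question: is concavity alone enough to learn the best seeds, and at what cost?

| Feedback | Diffusion model | Regret | Reference |
|---|---|---|---|
| Edge-level | IC | $\widetilde O(n^3\sqrt T)$ | Wang and Chen (2017) |
| Node-level | LT | $\widetilde O(n^{9/2}\sqrt T)$ | Li et al. (2020) |
| Node-level | IC | $\widetilde O(n^{7/2}\sqrt T/\gamma)$ | Zhang et al. (2022) |
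| Node-level | Unknown concave links | $\widetilde O(nmDK^{2/5}T^{3/5})$ | Theorem 2 |
| Node-level | Unknown concave links | $\Omega(nT^{3/5}/K)$ | Theorem 3 |
| Node-level | Known concave links | $\widetilde O(nmD^2\sqrt{KT})$ | Theorem 4 |

*Table 1: Results for graphs with $n$ nodes, $m$ edges and maximum in-degree $D$. Theorem 2 has a further term $\widetilde O(\mathrm{poly}(n)T^{2/5})$. Theorem 3 holds for horizons up to exponential in $K$.*

**Our contribution.** We show that the least exponent $a$ for which regret $\widetilde O(\mathrm{poly}(n)T^a)$ is achievable is $a=3/5$. The upper bound allows cycles, links with corners or flat parts, and weights of arbitrarily different sizes. For comparison, we show that any *known* concave links allow $\widetilde O(\sqrt T)$ regret with no parameter $\gamma$. So not knowing the links costs a factor $T^{1/10}$.

The upper bound has to overcome three obstacles.

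1. Neither the weights nor the links need be identifiable, and useful two-sided confidence bounds can take exponentially many samples. Our main technical result (Lemma 2) shows that *upper* confidence bounds are nevertheless tight on average.
2. A confidence set based only on overall fit lets a candidate put all its error in one place. We add local tests. On graphs with cycles, these tests concern a quantity that the feedback hides, and we estimate it with second-order error.
3. Our confidence bounds are tight only on average over the distribution that produced the data. We turn this guarantee into a regret bound by a randomized halving search.

**Related work.** OIM with edge-level feedback is covered by combinatorial bandits with probabilistically triggered arms (Chen et al. 2016; Wang and Chen 2017). Kong et al. (2023) treat a decreasing cascade model in which individual attempts are observed. Vaswani et al. (2017) avoid fixing a diffusion model, but they use pairwise feedback and optimize a surrogate objective. Generic submodular bandit algorithms, such as that of Nie et al. (2022), apply to our class but compete with a $1-1/e$ fraction of the optimum. Kagan, Levina, and Zhu (2024) introduce the *general linear threshold* model, of which ours is the concave case. They study offline estimation from independent cascades and do not consider regret.

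For a *single* convex ridge function with an unknown link, $\sqrt T$ rates are known (Lattimore 2021; Bakhtiari, Lattimore, and Szepesvári 2025; Li 2026). A single monotone link does not affect which action is best, whereas in a network the links must be traded against each other. Work on single-index contextual bandits (Ma and Cai 2026; Dey, Bhore, and Ghosh 2026) estimates the index direction under conditions on the context distribution. Such conditions are not available for cascades.

Several of our tools adapt known ideas. Testing local averages under a shape constraint follows the one-dimensional confidence bands of Dümbgen (2003). Lemma 2 bounds a one-sided analogue of the disagreement coefficient of Foster et al. (2021), and it ends with the determinant argument used for eluder dimension (Russo and Van Roy 2013). Our local scores are doubly robust in the spirit of Robins, Rotnitzky, and Zhao (1994). The likelihood analysis follows the method of Zhang (2006).

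## 2 Preliminaries

### 2.1 Notations

Let $\ell=\ln(3nT)$ and $(z)_+=\max\{z,0\}$. The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides powers of $\ell$. The algorithm uses sufficiently large absolute constants $C_1,C_2,C_3$, chosen in this order.

### 2.2 Social Network

The network is a directed graph $G=(V,E)$ with $n$ nodes, $m\ge1$ edges and no self-loops. Node $v$ has in-degree $d_v$, and $D=\max_v d_v$. For $A\subseteq V$, the vector $\chi_v(A)\in\{0,1\}^{d_v}$ indicates the in-neighbors of $v$ that lie in $A$. Nodes with $d_v=0$ have no parameters and are omitted from sums over $v$.

A *link* is a nondecreasing concave function $F:[0,\infty)\to[0,1]$ with $F(0)=0$. Let $\mathcal F_d$ be the class of functions $x\mapsto F(w^\top x)$ on $\{0,1\}^d$, where $F$ is a link and $w\in[0,\infty)^d$. A *model* is a tuple $f=(f_v)$ with $f_v\in\mathcal F_{d_v}$.

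### 2.3 Offline Influence Maximization

Each node draws $r_v$ independently and uniformly from $(0,1]$. From a seed set $S_0$, the cascade evolves by
$$S_{\tau+1}=S_\tau\cup\{v: f_v(\chi_v(S_\tau))\ge r_v\}.$$
The *influence spread* $\sigma(S,f)$ is the expected size of the final set when $S_0=S$. It is submodular in $S$ (Mossel and Roch 2010), although we will not use this. The offline problem is to maximize it over $\mathcal S=\{S\subseteq V:|S|\le K\}$.

The LT model has $F(z)=\min\{z,1\}$. The IC model has $F(z)=1-e^{-z}$ and $w(e)=-\ln(1-p(e))$. To include edges with $p(e)=1$, let $W$ be the sum of the other incoming weights, continue $F$ along its tangent from $W$ until it reaches $1$, and give those edges weight $W+1$. The model of Kong et al. (2023) is a special case with unit weights.

### 2.4 Online Influence Maximization

The learner knows $G$, $K$ and $T$, but not the true model $f^*$. Since weights may vanish, an unknown graph can be replaced by the complete graph. In round $t$, the learner picks $S_t\in\mathcal S$ and observes the active sets $(S_{t,0},\dots,S_{t,n-1})$ of a fresh cascade. With $\mathrm{OPT}=\max_{S\in\mathcal S}\sigma(S,f^*)$, its regret is
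$$R(T)=\mathbf E\Big[\sum_{t=1}^T\big(\mathrm{OPT}-\sigma(S_t,f^*)\big)\Big].$$
This is at least as large as any of the scaled regrets used with approximation oracles. Treating every seed set as an arm gives regret $O(\sqrt{|\mathcal S|T})$, which is exponential in $K$. We seek bounds that are polynomial in $n$.

## 3 OIM Algorithm under Unknown Links

Algorithm 1 runs a binary search for $\mathrm{OPT}$. To test a target value $\theta$, it plays uniformly among the seed sets that may still reach $\theta$. After each batch of $N$ rounds, the procedure Estimate returns upper bounds $U(S)$ on all spreads. We will show that their average excess is at most
$$\omega(N)=C_3\,\ell^7\,nmD\,\big(N^{-2/5}+m^2N^{-3/5}\big).$$

**Algorithm 1: Halving-Search.** Stop as soon as $T$ rounds have been played.

1. Set $\mathrm{lo}\leftarrow0$ and $\mathrm{hi}\leftarrow n$.
2. Start an *epoch*: set $\Delta\leftarrow\mathrm{hi}-\mathrm{lo}$, $\theta\leftarrow\mathrm{hi}-\Delta/3$, $\mathcal A\leftarrow\mathcal S$ and $N\leftarrow1$.
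3. Play a *batch* of $N$ seed sets drawn independently and uniformly from $\mathcal A$. Obtain $U$ by running Estimate on this batch. Set $\mathcal A'\leftarrow\{S\in\mathcal A:U(S)\ge\theta\}$.
4. Apply the first rule that fits.
   - (a) If $\mathcal A'=\emptyset$, set $\mathrm{hi}\leftarrow\theta$ and go to 2.
   - (b) If $|\mathcal A'|<|\mathcal A|/2$, set $\mathcal A\leftarrow\mathcal A'$, $N\leftarrow1$ and go to 3.
   - (c) If $2\omega(N)\le\Delta/3$, set $\mathrm{lo}\leftarrow\theta-\Delta/3$ and go to 2.
   - (d) Otherwise set $\mathcal A\leftarrow\mathcal A'$, $N\leftarrow2N$ and go to 3.

We now describe the ingredients of Estimate.

*Trials.* Put $S_{-1}=\emptyset$. A node $v\notin S_\tau$ undergoes a *trial* at step $\tau$ if $x^+=\chi_v(S_\tau)$ differs from $x^-=\chi_v(S_{\tau-1})$. The outcome is $Z=1$ if $v$ stays inactive and $Z=0$ otherwise. We order the trials of a cascade by step and then by node. Node $v$ has at most $d_v$ trials, and the feedback reveals all of them.

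The *history* before trial $i$ consists of the seed set and the earlier outcomes. It determines the node $v$ of the trial and the vectors $x_i^-,x_i^+$. If $f_v=g$, the conditional probability of $Z_i=1$ is
$$s_i(g)=\frac{1-g(x_i^+)}{1-g(x_i^-)},\qquad\text{with }0/0=0.$$
We write $s_i(f)=s_i(f_v)$ and $s_i^*=s_i(f^*)$. These probabilities define how to continue a cascade under any model from any history.

*Candidate functions.* Call $x\mapsto F(w^\top x)$ a *$k$-kink function* if $w>0$ and $F$ is a concave, increasing, piecewise linear bijection of $[0,\infty)$ with at most $k$ kinks. The following lemma is proved in Appendix C.

**Lemma 1.** Let $d\ge1$, $\eta\in(0,1]$ and $\lambda=\ln(2d/\eta)$. There are an integer $k=O(\lambda\sqrt{d/\eta})$ and finite sets $\Gamma\subset[1,\infty)$ and $\mathcal N\subset\mathcal F_d$, with $\ln|\Gamma|=O(\lambda)$ and $\ln|\mathcal N|=O((d+k)\lambda)$, such that:

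1. every $g\in\mathcal N$ is a $k$-kink function with weights in $\Gamma$, and $1-g\ge\eta^2/16$ on $\{0,1\}^d$;
2. for every $g^*\in\mathcal F_d$, some $g^\circ\in\mathcal N$ satisfies
$$|g^\circ-g^*|\le\eta(1-g^*)+\eta^2\quad\text{on }\{0,1\}^d.\tag{1}$$

For a batch of length $N$, we apply the lemma at node $v$ with $\eta_v=1/(d_vN^{2/5})$. This gives $k_v$, $\Gamma_v$ and $\mathcal N_v$ with
$$k_v=O(\ell d_vN^{1/5}),\qquad \ln|\mathcal N_v|=O(\ell^2d_vN^{1/5}).$$

*Pseudo log-likelihood.* Like Zhang et al. (2022), we measure overall fit with a substitute for the log-likelihood. Ours treats each outcome as a Poisson count:
$$L_v(g)=\sum_{\text{trials }i\text{ of }v\text{ in the batch}}\big[Z_i\ln s_i(g)-s_i(g)\big].$$
Unlike the true likelihood, it tolerates large relative errors in small activation probabilities, which (1) does not exclude.

*Local scores.* For weight vectors $u,w$, a *$(u,w)$-region* is a set
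$$Q=\{x\in\{0,1\}^d:(u^\top x,w^\top x)\in P\},$$
where $P$ is an intersection of four closed half-planes. Let $\mathcal Q_v$ consist of all such regions with $u,w\in\Gamma_v^{d_v}$. Half-planes cut $O(M^2)$ different subsets from $M$ points of the plane, so $\ln|\mathcal Q_v|=O(\ell d_v)$.

Let $\mathcal E_{v,Q}$ be the event that the final set $A$ satisfies $v\notin A$ and $\chi_v(A)\in Q$. For a trial $i$ of $v$, let $h_i(f)$ be the probability of $\mathcal E_{v,Q}$ when we set $Z_i=1$ and continue the cascade under $f$. The *score* of one cascade is
$$\psi_{v,Q}(f)=\sum_{\text{trials }i\text{ of }v}\big(Z_i-s_i(f)\big)\,h_i(f).$$
Let $\hat\psi_{v,Q}(f)$ be its average over the batch, and let $\hat p_{v,Q}$ be the frequency of $\mathcal E_{v,Q}$ in the batch. The tolerance of the test is given by
$$\rho_v(p)=\sqrt{\ell d_vp/N}+\eta_vp+\kappa,\qquad\kappa=\ell^3m^2N^{-4/5}.$$

**Algorithm 2: Estimate.** The input is a batch of $N$ cascades.

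1. For each $v$, set $\beta_v\leftarrow C_1\ell^2d_vN^{1/5}$ and $\mathcal G_v\leftarrow\{g\in\mathcal N_v:L_v(g)\ge\max_{\mathcal N_v}L_v-\beta_v\}$.
2. Let $\mathcal C$ be the set of $f\in\prod_v\mathcal G_v$ with $|\hat\psi_{v,Q}(f)|\le C_2\,\rho_v(\hat p_{v,Q})$ for all $v$ and $Q\in\mathcal Q_v$.
3. Return $U(S)=\max_{f\in\mathcal C}\sigma(S,f)+3nmN^{-2/5}$, reading an empty maximum as $n$.

## 4 Regret Analysis

The analysis concerns the influence that a node would receive if it never gave in. For $v\notin S$, run the cascade from $S$ under $f^*$ with $v$ forbidden to become active. The *exposure* $X_v$ is $\chi_v$ of the resulting final set. For $v\in S$, put $X_v=0$.

The exposure does not depend on $r_v$ or $f_v^*$. A node $v\notin S$ stays inactive in the real cascade exactly when $r_v>f_v^*(X_v)$, and then the two cascades coincide. If $v$ does become active, its exposure may be hidden.

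Fix a batch of $N\le T$ seed sets drawn independently from a distribution $\pi$. Let $\mu_v$ be the law of $X_v$ when $S\sim\pi$, and let $f_v^\circ\in\mathcal N_v$ approximate $f_v^*$ as in (1). Our first result says that every model in $\mathcal C$ is accurate both overall and on each region. It is proved in Appendix A.

**Theorem 1.** With probability at least $1-T^{-2}$, we have $f^\circ\in\mathcal C$, and all $f\in\mathcal C$, $v\in V$ and $Q\in\mathcal Q_v$ satisfy
$$\mathbf E_{\mu_v}\big[(f_v-f_v^\circ)^2\big]=O(\ell^3d_v^2N^{-4/5}),\qquad\big|\mathbf E_{\mu_v}[\mathbf 1_Q\,(f_v-f_v^\circ)]\big|=O\big(\rho_v(\mu_v(Q))\big).$$

Accuracy of each candidate does not imply accuracy of their envelope. For example, split $d$ coordinates into pairs, and let $x$ be uniform over the vectors with exactly one $1$ in each pair. The function $\frac12\min\{1,\mathbf 1^\top x\}$ equals $\frac12$ on all these vectors. Setting the weights to zero on the support of one vector lowers the value there to $0$ and changes none of the others. So the lower envelope stays uninformative for exponentially many samples.

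The next lemma shows that concavity rules this out for the upper envelope. It is proved in Appendix B.

**Lemma 2 (Upper envelope).** Let $\mu$ be a distribution on $\{0,1\}^d$, and let $k\ge1$, $\varepsilon\in(0,1]$ and $b,p>0$. Let $g^\circ$ be a $k$-kink function with weights $u$ and values in $[0,1]$. Let $\mathcal G$ be a finite set of $k$-kink functions. Suppose that each $g\in\mathcal G$, with weights $w$, satisfies

- (i) $\mathbf E_\mu[(g-g^\circ)^2]\le b$;
- (ii) $|\mathbf E_\mu[g-g^\circ\mid Q]|\le\varepsilon/10$ for every $(u,w)$-region $Q$ with $\mu(Q)\ge p$.

Then
$$\mu\Big\{x:\max_{g\in\mathcal G}g(x)\ge g^\circ(x)+\varepsilon\Big\}=O\Big(\ln^2\frac{2d}{\varepsilon}\cdot\Big(dkp+\frac{d^2b}{\varepsilon^2}\Big)\Big).$$

In our application $b$ already grows with $k$. The exponent $3/5$ depends on the fact that $b$ is not multiplied by $k$ again.

Control of the upper envelope is enough because of a one-sided version of the bounded smoothness conditions of Li et al. (2020) and Zhang et al. (2022).

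**Lemma 3 (One-sided bounded smoothness).** For any seed set $S$ and any two models $f$ and $f^*$, with exposures taken under $f^*$,
$$\sigma(S,f)-\sigma(S,f^*)\le n\sum_v\mathbf E\big[(f_v(X_v)-f_v^*(X_v))_+\big].$$

*Proof.* Run both cascades with the same $r$, and let $A$ be the final set under $f^*$. Since each $f_v$ is monotone, the cascade under $f$ stays inside $A$ unless some $v\notin A$ has $r_v\le f_v(\chi_v(A))$. Such a node has $\chi_v(A)=X_v$, so $f_v^*(X_v)<r_v\le f_v(X_v)$. As $r_v$ is independent of $X_v$, a union bound completes the proof. ∎

We can now prove the main result.

**Theorem 2.** For every graph and every model $f^*$, Algorithm 1 satisfies
$$R(T)=\widetilde O\big(nmD\,K^{2/5}\,T^{3/5}+nm^3D\,K^{3/5}\,T^{2/5}\big).$$

*Proof.* **Step 1: One batch.** We show that, on the event of Theorem 1,
$$U(S)\ge\sigma(S,f^*)+1/T\ \text{ for all }S,\qquad\mathbf E_{S\sim\pi}[U(S)-\sigma(S,f^*)]\le\omega(N).\tag{2}$$
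By (1), $|f_v^\circ-f_v^*|\le2\eta_v$. Lemma 3, with $f^\circ$ as the reference model, gives $\sigma(S,f^*)-\sigma(S,f^\circ)\le2nmN^{-2/5}$. Since $f^\circ\in\mathcal C$, the first claim follows.

For the second claim, fix $v$ and write $d=d_v$. Let $\varepsilon_0=C\ell^3d^2N^{-2/5}$ for a large constant $C$, and let $\varepsilon\in[\varepsilon_0,1]$. By Theorem 1, the set $\{f_v:f\in\mathcal C\}$ meets the conditions of Lemma 2 with
$$b=O(\ell^3d^2N^{-4/5}),\qquad p=O\Big(\frac{\ell d}{N\varepsilon^2}+\frac\kappa\varepsilon\Big).$$
Hence
$$\mu_v\Big\{\max_{f\in\mathcal C}f_v\ge f_v^\circ+\varepsilon\Big\}=O\Big(\frac{\ell^5d^4N^{-4/5}}{\varepsilon^2}+\frac{\ell^6d^2m^2N^{-3/5}}{\varepsilon}\Big).$$
We integrate over $\varepsilon$, using the bound $1$ below $\varepsilon_0$, and add $2\eta_v$. This gives
$$\mathbf E_{\mu_v}\Big[\max_{f\in\mathcal C}(f_v-f_v^*)_+\Big]=O\big(\ell^7d_v^2(N^{-2/5}+m^2N^{-3/5})\big).$$
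The second claim now follows from Lemma 3 and $\sum_vd_v^2\le mD$.

**Step 2: The search.** With probability at least $1-1/T$, (2) holds in every completed batch. The complementary event adds at most $n$ to the regret, so assume that (2) always holds.

Write $\bar\sigma(\mathcal A)$ for the average of $\sigma(S,f^*)$ over $S\in\mathcal A$. Suppose that $|\mathcal A'|\ge|\mathcal A|/2$. The nonnegative function $U-\sigma(\cdot,f^*)$ then has average at most $2\omega(N)$ on $\mathcal A'$, so
$$\bar\sigma(\mathcal A')\ge\theta-2\omega(N).\tag{3}$$
If an epoch ends by rule (c), then (3) gives $\mathrm{OPT}\ge\theta-\Delta/3$. If it ends by rule (a), an optimal set was removed during the epoch, so $\mathrm{OPT}+1/T<\theta$. Thus $\mathrm{lo}\le\mathrm{OPT}\le\mathrm{hi}$ at all times.

Either ending requires $\Delta>1/T$ and multiplies $\Delta$ by $2/3$. So there are $O(\ell)$ epochs. Within an epoch, rule (b) applies at most $\log_2|\mathcal S|=O(K\ell)$ times, and rule (d) applies $O(\ell)$ times in a row. The number of batches is therefore at most $P=O(K\ell^3)$.

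Given the past, each round of a batch has expected regret $\mathrm{OPT}-\bar\sigma(\mathcal A)$. If $N=1$, this is at most $n\le\omega(1)$. If $N\ge2$, the previous batch ended by rule (d), so (3) gives
$$\mathrm{OPT}-\bar\sigma(\mathcal A)\le\Delta/3+2\omega(N/2)\le4\omega(N/2)\le8\omega(N).$$
Let $N_1,N_2,\dots$ be the actual batch lengths, the last of which may be cut short. The function $\omega$ is decreasing and $N\omega(N)$ is concave. Hence
$$\sum_j8N_j\,\omega(N_j)\le8T\,\omega(T/P),\qquad\text{and so}\qquad R(T)\le n+8T\,\omega(T/P).\tag{4}$$
Substituting $\omega$ and $P$ proves the theorem. ∎

We next show that the exponent cannot be improved. The construction is an IC network in which exponentially many seed sets have exactly the same spread but probe one link at different points.

**Theorem 3.** Let $n\ge6K$ and $M=\lfloor n/(6K)\rfloor$. Let $k$ be a power of two with $2\le k\le\min\{2^{K-1},T^{1/4}\}$. There are an acyclic graph on $n$ nodes, an IC model $f^0$, and a family of models that differ from $f^0$ only in the link of one node, with the following property. Every algorithm has regret at least $Mk^3/200$ under $f^0$, or at least $MT/(16k^2)$ under some model of the family.

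In particular, the worst-case regret is $\Omega(nT^{3/5}/K)$ for $32\le T\le32^{K-1}$.

*Proof.* Put $\varepsilon=1/(12k^2)$. For $0\le j<K$, define $p_0=1$, $p_j=1-\exp(-2^{j-1}/k)$ for $1\le j\le\log_2k$, and $p_j=0$ otherwise. The IC network has the following parts, padded with isolated nodes.

- There are $K$ pairs $\{a_j,\bar a_j\}$. Both nodes of pair $j$ point with probability $1$ to $2M$ leaves reserved for that pair.
- A node $c$ has an edge of probability $p_j$ from each $a_j$.
- For each $j$, a node $c_j$ has edges of probability $p_i$ from $a_i$ for $i<j$, of probability $1-p_j$ from $a_j$, and of probability $1$ from $\bar a_j$. As an exception, the edge from $a_0$ to $c_0$ has probability $\varepsilon$.
- Each of $c,c_0,\dots,c_{K-1}$ points with probability $1$ to $M-1$ leaves of its own.

Let $x_j$ indicate that $a_j$ is seeded. Suppose that exactly one node of each pair is seeded. The expected number of inactive nodes among $c,c_0,\dots,c_{K-1}$ then telescopes:
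$$\prod_j(1-p_jx_j)+\sum_jp_jx_j\prod_{i<j}(1-p_ix_i)-\varepsilon x_0=1-\varepsilon x_0.$$
So the spread is $K+3KM+\varepsilon Mx_0$. Every other seed set misses a pair, and its spread is at most $K+2M(K-1)+(K+1)M=K+3KM-M$.

Say that a round has *type $i$* if $x_0=0$ and $\sum_{j=1}^{\log_2k}2^{j-1}x_j=i$. Let $T_i$ count these rounds. Each of them has regret at least $\varepsilon M$ under $f^0$.

Represent node $c$ by weight $2$ on $a_0$ and weight $-\ln(1-p_j)$ on $a_j$ for $j\ge1$. Its link linearly interpolates $1-e^{-z}$ at $0,1/k,\dots,1$, rises linearly to $1$ at $z=2$, and is constant afterwards. The slope drops by at least $1/(2ek)$ at each of $1/k,\dots,1$.

For $k/2\le i<k$, obtain $f^i$ by raising the value at $i/k$ by $2\varepsilon$. This reduces the slope drops at the two adjacent grid points by $2\varepsilon k<1/(2ek)$, so the result is still a link. Only rounds of type $i$ are affected. Under $f^i$, the optimum is $K+3KM+2\varepsilon M$, so every round not of type $i$ has regret at least $\varepsilon M$.

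Suppose that the regret under $f^0$ is less than $Mk^3/200$. Then one of these $k/2$ indices has $\mathbf E_0[T_i]\le0.12k^4\le0.12T$. In a round of type $i$, the two models differ in at most one Bernoulli variable. Its two means lie in $[0.39,0.68]$ and differ by $2\varepsilon$, so its KL divergence is at most $20\varepsilon^2$.

By the chain rule, the divergence between the two laws of the whole interaction is at most $20\varepsilon^2\cdot0.12k^4=1/60$. Pinsker's inequality gives $\mathbf E_i[T_i]\le0.22T$. So the regret under $f^i$ is at least $0.78\,\varepsilon MT\ge MT/(16k^2)$.

For the last claim, take $k$ to be the largest power of two not exceeding $T^{1/5}$. ∎

With $n=6K=\Theta(\log T)$, Theorem 3 excludes every bound $\widetilde O(\mathrm{poly}(n)T^a)$ with $a<3/5$. It also limits adaptivity. Taking $k=T^{1/6}\,\mathrm{polylog}(T)$ shows that an algorithm with regret $\widetilde O(\mathrm{poly}(n)\sqrt T)$ on all IC models has regret $T^{2/3}/\mathrm{polylog}(T)$ or more on some concave model.

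Finally, the increase of the exponent above $1/2$ is entirely due to not knowing the links. The following result is proved in Appendix D.

**Theorem 4.** If the link of every node is known and only the weights are unknown, regret $\widetilde O(nmD^2\sqrt{KT})$ is achievable.

For the IC model, this bound has no dependence on $\gamma$. It extends to edges of probability $1$ because the regret is continuous in the edge probabilities.

## 5 Conclusion

Under node-level feedback, concavity of the threshold distributions is enough to learn the best seeds with polynomial dependence on the network size. The optimal regret exponent is $3/5$, while known distributions allow the exponent $1/2$.

Two questions remain open. The first is the optimal power of $n$, where our bounds leave a polynomial gap. The second is computational. Algorithm 1 enumerates seed sets and candidate models. Competing with the exact optimum contains an NP-hard problem, but the same exponent might be attainable for scaled regret with an approximation oracle.

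# Appendix

## A Proof of Theorem 1

Unless stated otherwise, expectations refer to one cascade under $f^*$ with $S\sim\pi$. The symbol $\sum_{i\in v}$ denotes a sum over the trials of $v$ in that cascade. Define
$$e_i(g)=\big|\sqrt{s_i(g)}-\sqrt{s_i^*}\big|,\qquad H_v(g)=\mathbf E\sum_{i\in v}e_i(g)^2.$$
Note that $|s_i(g)-s_i^*|\le2e_i(g)$.

Write $q^*=1-f_v^*$. Let $0=x^0,x^1,\dots,x^J=X_v$ be the distinct values of $\chi_v$ along the cascade in which $v$ is forbidden to become active. Given this chain, the $j$-th trial of $v$ is $(x^{j-1},x^j)$, and it takes place with probability $q^*(x^{j-1})$. Telescoping the products of survival probabilities gives
$$f_v^*(X_v)-g(X_v)=\sum_{j=1}^Jq^*(x^{j-1})\,\big(s_j(g)-s_j^*\big)\prod_{j<j'\le J}s_{j'}(g).$$
By the Cauchy–Schwarz inequality and $J\le d_v$,
$$\mathbf E_{\mu_v}\big[(g-f_v^*)^2\big]\le4d_vH_v(g).\tag{5}$$

The next lemma analyzes line 1 of Estimate. Its proof is in Appendix A.1.

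**Lemma 4.** Fix $v$, and let $d=d_v$ and $1/(nT)\le\eta\le1$. Let $\mathcal N\subset\mathcal F_d$ be finite, with $1-g\ge\eta^2/16$ for all $g\in\mathcal N$. Suppose that $g^\circ\in\mathcal N$ satisfies (1) for $g^*=f_v^*$. Let $\beta\ge C(\ln|\mathcal N|+Nd\eta^2+d\ell)$ for a large absolute constant $C$. Then, with probability at least $1-1/(2nT^2)$, the set
$$\{g\in\mathcal N:L_v(g)\ge\max_{\mathcal N}L_v-\beta\}$$
contains $g^\circ$, and each of its members has $H_v(g)=O(\ell\beta/N)$.

**Step 1: Overall accuracy.** By Lemma 4, with probability at least $1-1/(2T^2)$, every $\mathcal G_v$ contains $f_v^\circ$, and all $g\in\mathcal G_v$ have $H_v(g)=O(\ell^3d_vN^{-4/5})$. Together with (5), this gives the first bound of the theorem.

Let $\mathcal M$ be the set of all $f\in\prod_v\mathcal N_v$ that satisfy these bounds on $H_v$. This set does not depend on the data. For $f\in\mathcal M$, put $H=\sum_uH_u(f_u)$, so that $mH=O(\kappa)$.

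**Step 2: Mean and variance of the scores.** Fix $f\in\mathcal M$, $v$ and $Q$, and drop the subscripts $v,Q$. Let $p=\Pr_{f^*}[\mathcal E]$, and note that $p\le\mu_v(Q)$.

For any model $\tilde f$, let $V_i^z$ be the probability of $\mathcal E$ when we set $Z_i=z$ and continue under $\tilde f$. Summing the changes of this continuation probability along a cascade gives the pathwise identity
$$\mathbf 1_{\mathcal E}-\Pr\nolimits_{\tilde f}[\mathcal E\mid S]=\sum_i\big(Z_i-s_i(\tilde f)\big)\big(V_i^1-V_i^0\big).\tag{6}$$
The same identity holds starting from any history. For a trial of $v$, we have $V_i^0=0$ and $V_i^1=h_i(\tilde f)$. We use (6) in three ways.

First, take $\tilde f=f^*$. The terms of (6) are then martingale differences, and $\psi(f^*)$ is the sum of those that belong to $v$. Hence
$$\mathbf E[\psi(f^*)]=0,\qquad\mathbf E[\psi(f^*)^2]\le p.\tag{7}$$

Second, take $\tilde f=f'$, the model that agrees with $f$ at $v$ and with $f^*$ elsewhere. The exposure of $v$ has the same law under $f'$ and $f^*$. Taking expectations in (6) gives
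$$\mathbf E_{\mu_v}[\mathbf 1_Q(f_v-f_v^*)]=\Pr\nolimits_{f^*}[\mathcal E]-\Pr\nolimits_{f'}[\mathcal E]=\mathbf E\sum_{i\in v}\big(s_i^*-s_i(f)\big)h_i(f').\tag{8}$$

Third, start from the history obtained by setting $Z_i=1$. Let $A_i$ be the expected sum of $|s_j(f)-s_j^*|$ over all later trials, when this history is continued under $f^*$. Then (6) shows that both $h_i(f)$ and $h_i(f')$ are within $A_i$ of $h_i(f^*)$. Let $Y$ be the sum of $|s_j(f)-s_j^*|$ over all trials of the cascade, of which there are at most $m$. By Jensen's inequality and Cauchy–Schwarz,
$$\mathbf E\sum_{i\in v}s_i^*A_i^2\le\mathbf E\sum_{i\in v}Z_iY^2\le d_v\,\mathbf E[Y^2]\le4m^2H.\tag{9}$$

Now $\mathbf E[\psi(f)]=\mathbf E\sum_{i\in v}(s_i^*-s_i(f))h_i(f)$. We compare this with (8), using
$$|s_i(f)-s_i^*|\le2\sqrt{s_i^*}\,e_i(f_v)+e_i(f_v)^2,\qquad|h_i(f)-h_i(f')|\le\min\{1,2A_i\}.$$
By Cauchy–Schwarz and (9),
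$$\big|\mathbf E[\psi(f)]-\mathbf E_{\mu_v}[\mathbf 1_Q(f_v-f_v^*)]\big|\le4\sqrt{H\cdot4m^2H}+H=O(\kappa).\tag{10}$$

Finally, write
$$\psi(f)-\psi(f^*)=\sum_{i\in v}(Z_i-s_i^*)\big(h_i(f)-h_i(f^*)\big)+\sum_{i\in v}\big(s_i^*-s_i(f)\big)h_i(f).$$
The first sum is a martingale, whose second moment is bounded by (9). The second sum has second moment at most $4d_vH$. Therefore
$$\mathbf E\big[(\psi(f)-\psi(f^*))^2\big]=O(m^2H)=O(m\kappa).\tag{11}$$

**Step 3: Concentration.** All scores lie in $[-d_v,d_v]$. We apply Bernstein's inequality three times, with total failure probability at most $1/(2T^2)$.

- By (7) and a union bound over $(v,Q)$,
$$|\hat\psi(f^*)|=O\big(\sqrt{\ell d_vp/N}+\ell d_v^2/N\big)=O(\rho_v(p)).$$
- The number of triples $(f,v,Q)$ has logarithm $O(\ell^2mN^{1/5})=O(N\kappa/m)$. By (11), every $\hat\psi(f)-\hat\psi(f^*)$ with $f\in\mathcal M$ is within $O(\sqrt{m\kappa\cdot\kappa/m}+d_v\kappa/m)=O(\kappa)$ of its mean.
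- Each of $p$ and $\hat p$ is at most twice the other plus $O(\ell d_v/N)$. So $\rho_v(p)$ and $\rho_v(\hat p)$ agree up to a constant factor.

Combining these facts with (10), we get, for all $f\in\mathcal M$, $v$ and $Q$,
$$\big|\hat\psi(f)-\mathbf E_{\mu_v}[\mathbf 1_Q(f_v-f_v^*)]\big|=O(\rho_v(p)).\tag{12}$$
The constant here does not depend on $C_2$.

We have $p=\mathbf E[\mathbf 1\{v\notin S\}\mathbf 1_Q(X_v)q^*(X_v)]$, and all functions in $\mathcal F_{d_v}$ vanish at $0$. So (1) gives
$$\big|\mathbf E_{\mu_v}[\mathbf 1_Q(f_v^\circ-f_v^*)]\big|\le\eta_vp+\eta_v^2\le\rho_v(p).\tag{13}$$
By (12) and (13), $f^\circ$ passes every test when $C_2$ is large enough. For any $f\in\mathcal C$, the test together with (12) and (13) gives $|\mathbf E_{\mu_v}[\mathbf 1_Q(f_v-f_v^\circ)]|=O(\rho_v(p))$. Since $p\le\mu_v(Q)$, the theorem follows. ∎

### A.1 Proof of Lemma 4

Each of the three high-probability statements below is taken with failure probability $1/(6nT^2)$. Let $\Lambda_i(g)$ be the contribution of trial $i$ to $L_v(g)-L_v(f_v^*)$, with $0\ln0=0$. Write $s=s_i(g)$ and $s^*=s_i^*$. Conditionally on the history, the inequality $1+z\le e^z$ gives
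$$\mathbf E\,e^{\Lambda_i/2}=(1-s^*+\sqrt{ss^*})\,e^{(s^*-s)/2}\le\exp\big(-e_i(g)^2/2\big),\tag{14}$$
$$\mathbf E\,e^{-\Lambda_i}=(1-s^*+(s^*)^2/s)\,e^{s-s^*}\le\exp\big((s-s^*)^2/s\big).\tag{15}$$

*Upper bound for every $g$.* Let $W$ be the sum of $e_i(g)^2$ over those trials of $v$ in one cascade that have $q^*(x_i^-)\ge\eta^2$. Given the chain $x^0,\dots,x^J$, each other trial takes place with probability less than $\eta^2$. So $\mathbf E[W]\ge H_v(g)-d\eta^2$.

We have $e_i(g)^2\le(1-s)+(1-s^*)$ and $1-s\le-\ln s$. The products of survival probabilities telescope, so
$$W\le B:=\ln(16/\eta^2)+\ln(1/\eta^2)+1=O(\ell),$$
where the final $1$ bounds $1-s^*$ in the last counted trial. By convexity, $\mathbf E\,e^{-W/2}\le1-\mathbf E[W]/(3B)$.

Let $\Lambda=\sum_{i\in v}\Lambda_i$. By (14), $\mathbf E\,e^{(\Lambda+W)/2}\le1$. Cauchy–Schwarz then gives $\mathbf E\,e^{\Lambda/4}\le\exp(-\mathbf E[W]/(6B))$. The $N$ cascades are independent, so Markov's inequality and a union bound yield
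$$L_v(g)-L_v(f_v^*)\le O(\ln|\mathcal N|+\ell)-\frac{2N}{3B}\big(H_v(g)-d\eta^2\big)_+\quad\text{for all }g\in\mathcal N.\tag{16}$$

*Lower bound for $g^\circ$.* Let $q^\circ=1-g^\circ$. By (1), $|\sqrt{q^\circ}-\sqrt{q^*}|\le2\eta$, and by assumption $\sqrt{q^\circ}\ge\eta/4$. For a trial that has positive probability, let $a,b$ be the values of $\sqrt{q^*}$ at $x^-,x^+$, and let $a',b'$ be those of $\sqrt{q^\circ}$. Since $b'\le a'$,
$$e_i(g^\circ)=\Big|\frac ba-\frac{b'}{a'}\Big|\le\frac{|b-b'|+|a-a'|}{a}\le\frac{4\eta}{a}.$$
Given the chain, this trial takes place with probability $a^2$. Hence $H_v(g^\circ)\le16d\eta^2$.

Moreover, $b/a\le27\,b'/a'$. Indeed, if $a\ge\eta$, then $a'\le3a$ and $b\le9b'$. If $a<\eta$, then $b'/a'\ge1/12$. So the exponent in (15) is at most $28^2e_i(g^\circ)^2$.

Markov's inequality, applied to the supermartingale given by (15), bounds $L_v(f_v^*)-L_v(g^\circ)$ by $O(\ell+\sum e_i(g^\circ)^2)$, where the sum runs over the batch. Each cascade contributes at most $d$ to this sum. A Chernoff bound now gives
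$$L_v(f_v^*)-L_v(g^\circ)=O(Nd\eta^2+d\ell).\tag{17}$$

By (16) and (17), $L_v(g^\circ)\ge\max_{\mathcal N}L_v-\beta$. Any $g$ with $L_v(g)\ge L_v(g^\circ)-\beta$ has $H_v(g)\le d\eta^2+O(B\beta/N)=O(\ell\beta/N)$. ∎

## B Proof of Lemma 2

Call $y(x)=g^\circ(x)$ the *level* of $x$. Call $x$ *bad* if $g(x)\ge y(x)+\varepsilon$ for some $g\in\mathcal G$. We show that a large mass of bad points would produce too many nearly independent vectors in $\mathbb R^d$.

Choose an integer $I=O(d\ln(2d/\varepsilon))$ such that
$$(3/2)^{I-d}>(1+121\,Id/\varepsilon^2)^d.\tag{18}$$
Set $\delta=\varepsilon/(30\sqrt I)$ and $J=2\lceil\log_2(2/\delta)\rceil+1$.

A *defect* of a measure $\nu$ is a vector $\zeta=\lambda x_0+(1-\lambda)x_2-x_1$, where $x_0,x_1,x_2$ lie in the support of $\nu$, $\lambda\in[0,1]$, and
$$|\lambda y(x_0)+(1-\lambda)y(x_2)-y(x_1)|\le\delta.$$
The three points need not be distinct. Every defect lies in $[-1,1]^d$.

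**Step 1: Bad points yield a large defect.**

**Claim.** Let $\nu\le\mu$ have mass $Jp$ and be supported on bad points. Suppose that their levels lie in an interval on which the inverse link of $g^\circ$ is affine, and let $a_0$ be the lowest of these levels. Then there are a function $g\in\mathcal G$, with weights $w$ and inverse link $\Phi$, and a defect $\zeta$ of $\nu$ such that
$$|w^\top\zeta|\ge\tau/3,\qquad\text{where }\tau=\Phi(a_0+0.4\varepsilon)-\Phi(a_0+0.1\varepsilon)>0.$$

*Proof.* Sort $\nu$ by level and divide it into $J$ consecutive blocks of mass $p$, splitting atoms if needed. Let $a_j$ be the highest level in block $j$, so that this block has levels in $[a_{j-1},a_j]$. For $j\ge1$, put $A_j=a_j-a_1+\delta\in[\delta,2]$. By the choice of $J$, some $j\le J-2$ has $A_{j+2}\le2A_j$.

Take $x_0$ in block $j+2$, and take $g\in\mathcal G$ with $g(x_0)\ge y(x_0)+\varepsilon$. Suppose, for a contradiction, that $|w^\top\zeta|<\tau/3$ for every defect of $\nu$. We first show that some affine function $\alpha$, with slope $\alpha'$, satisfies
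$$|w^\top x-\alpha(y(x))|\le\tau/3\ \text{ on the support of }\nu,\qquad|\alpha'|\,\delta\le\tau/3.\tag{19}$$
Let $x^-$ and $x^+$ be support points of lowest and highest level. If their levels differ by at most $\delta$, every $x-x^-$ is a defect, and the constant function $\alpha=w^\top x^-$ works.

Otherwise, let $\alpha$ pass through the two points $(y(x^\pm),w^\top x^\pm)$. Comparing $x$ with the convex combination of $x^-$ and $x^+$ whose average level is $y(x)$ gives the first inequality. The defect $\lambda(x^+-x^-)$ with $\lambda=\delta/(y(x^+)-y(x^-))$ gives the second.

Now consider the strip $\{x\in\{0,1\}^d:|w^\top x-\alpha(y(x))|\le\tau/3\}$. Let $Q_1$ be its part with levels in $[a_j,a_{j+1}]$, and let $Q_2$ be its part with levels in $[a_0,a_1]$. The level is an increasing function of $u^\top x$ and is affine on these ranges. So $Q_1$ and $Q_2$ are $(u,w)$-regions. They contain blocks $j+1$ and $1$, so each has $\mu$-mass at least $p$. By (ii), there are $x_1\in Q_1$ and $x_2\in Q_2$ with
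$$g(x_1)\le y_1+0.1\varepsilon,\qquad g(x_2)\ge y_2-0.1\varepsilon,$$
where $y_i=y(x_i)$.

We have $y_2\le y_1\le y_0$ and
$$y_0-y_1\le A_{j+2}-A_j\le A_j\le y_1-y_2+\delta.$$
Hence some $\lambda\in[\frac12,1]$ has $\lambda y_0+(1-\lambda)y_2\in[y_1,y_1+\delta]$. Put $\bar x=\lambda x_0+(1-\lambda)x_2$. Since the link $\Phi^{-1}$ is concave,
$$\Phi^{-1}(w^\top\bar x)\ge\lambda g(x_0)+(1-\lambda)g(x_2)\ge y_1+0.45\varepsilon.$$
As $\Phi$ is convex and increasing and $y_1\ge a_0$, it follows that
$$w^\top(\bar x-x_1)\ge\Phi(y_1+0.45\varepsilon)-\Phi(y_1+0.1\varepsilon)>\tau.$$
But $x_0,x_1,x_2$ all lie in the strip, so $w^\top(\bar x-x_1)\le2\tau/3+|\alpha'|\delta\le\tau$ by (19). This is a contradiction. ∎

**Step 2: Peeling from the top.** Start with $\nu$ equal to the restriction of $\mu$ to the bad points. We maintain a set of *cuts*, which initially consists of $0$ and the kinks of the inverse link of $g^\circ$. The cuts divide the levels into *cells* of the form $[c,c')$. For $i=1,\dots,I$, do the following.

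1. While the highest cell of positive mass has mass less than $Jp$, delete its mass from $\nu$.
2. Remove from $\nu$ the portion $\nu_i$ of mass $Jp$ with the highest levels. It lies in one cell. Let $c_i$ be its lowest level, and apply the Claim to obtain $g_i,w_i,\Phi_i,\tau_i,\zeta_i$.
3. Delete from $\nu$ all points with $|g_i-g^\circ|>\delta$. Add the kinks of $\Phi_i$ to the cuts.

After a cell is deleted, all remaining mass lies below its left endpoint. So deleted cells have distinct left endpoints, and there are at most $(I+1)k+1$ of them. By (i), each execution of line 3 deletes mass at most $b/\delta^2$. Thus all $I$ iterations can be completed if the mass of the bad points exceeds
$$\big((I+1)k+1+I\big)Jp+\frac{Ib}{\delta^2}=O\Big(IJkp+\frac{I^2b}{\varepsilon^2}\Big).$$
This is the bound stated in the lemma. It remains to show that $I$ iterations are impossible.

**Step 3: A determinant bound.** Put $\phi_i=3w_i/\tau_i$, so that $|\phi_i^\top\zeta_i|\ge1$. By convexity, $\Phi_i$ is Lipschitz on $[0,c_i+0.1\varepsilon]$ with constant $\Lambda_i=\tau_i/(0.3\varepsilon)$.

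Let $j>i$. Every $x$ in the support of $\nu_j$ has $y(x)\le c_i$ and $|g_i(x)-y(x)|\le\delta\le0.1\varepsilon$. So $w_i^\top x=\Phi_i(g_i(x))$ is within $\Lambda_i\delta$ of $\Phi_i(y(x))$. Moreover, $\Phi_i$ is affine on the cell that contains $\nu_j$. It follows that $|w_i^\top\zeta_j|\le3\Lambda_i\delta$, that is,
$$|\phi_i^\top\zeta_j|\le30\delta/\varepsilon=1/\sqrt I\qquad(j>i).\tag{20}$$

We next bound the norms of the $\phi_i$. Since $\Phi_i(0)=0$, the same points $x$ satisfy $w_i^\top x\le1.1\Lambda_i$, and so $\phi_i^\top x\le11/\varepsilon$. Call a coordinate *heavy for $i$* if the corresponding entry of $\phi_i$ exceeds $11/\varepsilon$. As $\phi_i\ge0$, such a coordinate is zero in all these points, and hence in every $\zeta_j$ with $j>i$.

Call $i$ *exceptional* if $\zeta_i$ is nonzero in a coordinate that is heavy for $i$. Each coordinate can make at most one index exceptional, so at most $d$ indices are exceptional. For every other $i$, set the heavy entries of $\phi_i$ to zero. This leaves $\phi_i^\top\zeta_j$ unchanged for all $j\ge i$, and it ensures that $\|\phi_i\|^2\le121d/\varepsilon^2$.

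For $0\le i\le I$, define
$$M_i=\frac{\varepsilon^2}{121d}\,\mathrm{Id}+\sum_{j>i}\zeta_j\zeta_j^\top.$$
If $i\ge1$ is not exceptional, (20) gives $\phi_i^\top M_i\phi_i\le2$. By Cauchy–Schwarz, $\zeta_i^\top M_i^{-1}\zeta_i\ge1/2$, and so $\det M_{i-1}\ge\frac32\det M_i$. For exceptional $i$, we still have $\det M_{i-1}\ge\det M_i$. The trace-determinant inequality now yields
$$(3/2)^{I-d}\le\frac{\det M_0}{\det M_I}\le(1+121\,Id/\varepsilon^2)^d,$$
which contradicts (18). ∎

## C Proof of Lemma 1

Let $\xi=\eta^2/(48d)$ and $\alpha=\xi^{d+1}/d$. Let $\Gamma$ consist of the integer powers of $1+\xi$ in $[1,\xi^{-d}]$. Define $\mathcal N$ as the set of functions $F(w^\top x)$ with $w\in\Gamma^d$ and
$$F(z)=\alpha z+\sum_{i=1}^kc_i\min\{z/z_i,1\},\qquad z_i\in\Gamma,\quad c_i\ge0,\quad\sum_ic_i\le1-\eta^2/8,\tag{21}$$
where each $c_i$ is a multiple of $\xi/k$. The size bounds follow by counting. On the cube we have $\alpha w^\top x\le\xi$, which gives property 1. Truncating $F$ at $1$ shows that $\mathcal N\subset\mathcal F_d$. It remains to approximate a given $g^*\in\mathcal F_d$.

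**Step 1: Bounding the scales.** Replace the link of $g^*$ by its linear interpolant at the finitely many attained arguments, held constant after the last one. Then
$$g^*(x)=\sum_ic_i\min\{w^\top x/z_i,1\},\qquad c_i\ge0,\quad\sum_ic_i\le1,\quad z_i>0.$$
At the cost of an error $\xi$, we may assume that all weights are positive. Order them as $w_1\ge\dots\ge w_d$. Define $w'$ by $w_d'=1$ and $w_j'/w_{j+1}'=\min\{w_j/w_{j+1},1/\xi\}$.

For each kink $z$, define $z'\in[1,\xi^{-d}]$ as follows. If $z\le w_d$, put $z'=1$. Otherwise let $j$ be the first index with $w_j<z$, and put $z'=w_j'/\max\{w_j/z,\xi\}$. For every coordinate $e$, the ratios $w_e/z$ and $w_e'/z'$ are both at least $1$, or equal, or both at most $\xi$. So replacing $(w,z)$ by $(w',z')$ changes $\min\{w^\top x/z,1\}$ by at most $d\xi$.

Rounding weights and kinks down to $\Gamma$ costs another $\xi$. Finally, multiply the link by $1-\eta^2/8$ and add $\alpha z$. Call the resulting link $F_1$ and the resulting function $g_1$. Then
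$$|g_1-g^*|\le(d+3)\xi+\eta^2/8\le\eta^2/4.$$

**Step 2: Removing kinks.** The slopes of $F_1$ lie in $[\alpha,2]$. Up to its last kink, $1-F_1$ lies in $[\eta^2/16,1]$. Put $a=\sqrt{\eta d}/2$ and $b=\sqrt{\eta/d}\le1$. Keep the following points:

- the origin and the last kink;
- each kink at which $\lfloor(\ln F_1')/a\rfloor$ changes;
- both ends of each bounded linear piece on which $\ln(1-F_1)$ takes a value in $b\mathbb Z$.

The number of kept points is $O(d\lambda/a+\lambda/b)=O(\lambda\sqrt{d/\eta})$, and we take $k$ to be this bound. Let $F_2$ interpolate $F_1$ linearly at the kept points and agree with $F_1$ after the last one.

Consider an interval between consecutive kept points on which $F_1$ is not linear. On it, the slope of $F_1$ varies by a factor of at most $e^a$, and $1-F_1$ varies by a factor of at most $e^b$. The first fact bounds $F_1-F_2$ by $1-e^{-a}\le a$ times the increase of $F_1$ over the interval. The second fact then gives
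$$0\le F_1-F_2\le a(e^b-1)(1-F_1)\le\eta(1-F_1).$$

The function $F_2$ has the form (21). Rounding its coefficients down to multiples of $\xi/k$ costs at most $\xi$ and produces $g^\circ\in\mathcal N$. In total,
$$|g^\circ-g^*|\le\eta^2/4+\eta(1-g^*+\eta^2/4)+\xi\le\eta(1-g^*)+\eta^2.\qquad∎$$

## D Proof of Theorem 4

We use Algorithm 1 with a simpler version of Estimate. Fix a node $v$ with known link $F$, and let $d=d_v$ and $\eta=N^{-1/2}$. Choose a set $\Gamma$ of $O(d/\eta^2)$ points such that every value of $F$ is within $\eta^2/(2d)$ of $F(\Gamma)$. Let
$$\mathcal N_v=\{x\mapsto(1-\eta^2/2)F(w^\top x):w\in\Gamma^d\}.$$
Concavity gives $|F(a+z)-F(a'+z)|\le|F(a)-F(a')|$ for $z\ge0$. Replacing the true weights one at a time therefore yields some $g^\circ\in\mathcal N_v$, with weights $u$, that is within $\eta^2$ of $f_v^*$.

Define $\mathcal G_v$ as in Algorithm 2 with $\beta_v=C\ell d$ for a large constant $C$, and omit the local tests. Return
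$$U(S)=\max_{f\in\prod_v\mathcal G_v}\sigma(S,f)+2nm/N.$$
By Lemma 4 and (5), with probability at least $1-T^{-2}$ the following holds at every node: $g^\circ\in\mathcal G_v$, and all $g\in\mathcal G_v$ satisfy $\mathbf E_{\mu_v}[(g-g^\circ)^2]\le b$, where $b=O(\ell^2d^2/N)$.

Fix $\varepsilon>0$. Let $B$ be the set of points $x$ for which some $g_x\in\mathcal G_v$, with weights $w_x$, has $g_x(x)\ge g^\circ(x)+\varepsilon$. Put $a_x=(w_x-u)^\top x>0$. All candidates share one concave nondecreasing link. So for $x\in B$ and any candidate $g$ with weights $w$,
$$|g(x)-g^\circ(x)|\ge\varepsilon\min\{1,|(w-u)^\top x|/a_x\}.\tag{22}$$

Suppose that $\mu_v(B)>8d^4b/\varepsilon^2$. Draw $x_1,\dots,x_{d+1}$ independently from $\mu_v$ conditioned on $B$. By Markov's inequality and a union bound, with positive probability we have $|g_{x_i}(x_j)-g^\circ(x_j)|\le\varepsilon/(2d)$ for all $i\ne j$.

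By (22), the matrix with entries $(w_{x_i}-u)^\top x_j/a_{x_j}$ then has unit diagonal and off-diagonal entries of absolute value at most $1/(2d)$. It is therefore invertible. But it has order $d+1$ and rank at most $d$, which is a contradiction.

Hence $\mu_v(B)\le8d^4b/\varepsilon^2$ for every $\varepsilon$. Integrating gives
$$\mathbf E_{\mu_v}\Big[\max_{g\in\mathcal G_v}(g-f_v^*)_+\Big]=O(d^2\sqrt b+\eta^2)=O(\ell d_v^3/\sqrt N).$$
By Lemma 3, property (2) holds with $\omega(N)=C'\ell\,nmD^2/\sqrt N$ for a large constant $C'$. Step 2 of the proof of Theorem 2 applies unchanged to this $\omega$, and (4) gives $R(T)=\widetilde O(nmD^2\sqrt{KT})$. ∎
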